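# Personalized Prices in a Real-Time Balancing Market: From Bilevel to Convex by One Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the problem of an aggregator that buys flexibility from prosumers at personalized prices. Shomalzadeh, Scherpen and Camlibel showed that a global optimum of this bilevel problem can be obtained from a convex quadratic problem. We give a two-paragraph proof of their theorem. We first describe each prosumer's response by its first-order inequality, and then evaluate this inequality at two points. One evaluation gives feasibility for the convex problem, and the other compares the costs. The proof uses no multipliers and no case analysis of the response map. Its equality case also determines all optimal solutions.

## 1. Introduction

Households with heat pumps or small generators can adjust their consumption and production at short notice. An aggregator can pay such *prosumers* to cover an imbalance in its portfolio, and trade the remainder with the Transmission System Operator (TSO). Since each prosumer reacts to its price by maximizing its own profit, the aggregator faces a *bilevel optimization problem*. Problems of this type are usually nonconvex [4], which is an obstacle in a market that clears every few minutes.

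Shomalzadeh, Scherpen and Camlibel [1, Theorem 7] removed this obstacle for personalized prices with lower and upper bounds. They showed that some prosumers can be priced by inspection, and the others by solving one convex problem. An earlier version of their paper [2] treats prices that are only required to be nonnegative, and [3] studies a multi-period model under the same price constraint.

These are the only proofs we know of the theorem and its variants. All three distinguish cases according to which of the prosumer's constraints is active, and modify the price separately in each case. Multiplier-free descriptions of a follower's response are well known [4], and one was recently used for congestion pricing in [5]. The exact reformulation in [5], however, remains nonconvex.

*Contributions:* We prove the theorem of [1] for all parameter values without asking which constraint is active. Keeping a response fixed while changing its price is an idea from [1, 2]. The simplification is that both facts needed about the new price are instances of a single inequality. The same argument shows that the optimal flexibilities are unique and identifies all optimal prices.

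Section 2 recalls the model. Section 3 states and proves the theorem, Section 4 compares the proof with the earlier ones, and Section 5 concludes. Appendix A proves the textbook optimality condition on which the argument rests.

## 2. Problem formulation

### 2.1. The market model

Let $N=\{1,\dots,n\}$ be the set of prosumers. Given a price $x_i$, prosumer $i$ provides the flexibility $y_i$ that solves

$$
\max_{0\le z\le m_i}\quad u_i(z)=x_iz-\tfrac12a_iz^2-b_iz, \tag{1}
$$

where $a_i,m_i>0$ and $b_i\in\mathbb R$. We write

$$
g_i(z)=a_iz+b_i
$$

for its marginal cost.

The aggregator has an imbalance $f>0$ and can trade with the TSO at the price $p>0$. Its offers must lie in $I=[\underline\rho,\bar\rho]$, where $0\le\underline\rho\le\bar\rho$. Its bilevel problem is

$$
\begin{aligned}
\mathrm{BP:}\qquad \min_{x,y}\quad &\phi(x,y)=\sum_{i\in N}x_iy_i+p\Big(f-\sum_{i\in N}y_i\Big)\\
\text{subject to}\quad &x_i\in I\ \text{ and }\ y_i\text{ solves (1)},\qquad \forall i\in N,\\
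&\sum_{i\in N}y_i\le f .
\end{aligned}\tag{2}
$$

### 2.2. The piecewise form of the problem

In [1], the theorem is stated with the constraint "$y_i$ solves (1)" written out as

$$
(y_i,\mu_i,\nu_i)=
\begin{cases}
(0,\ b_i-x_i,\ 0), & x_i<b_i,\\
\big((x_i-b_i)/a_i,\ 0,\ 0\big), & b_i\le x_i\le a_im_i+b_i,\\
(m_i,\ 0,\ x_i-a_im_i-b_i), & x_i>a_im_i+b_i.
\end{cases}\tag{3}
$$

This gives the same problem. The concave parabola $u_i$ is maximized at the point of $[0,m_i]$ nearest to its vertex $(x_i-b_i)/a_i$, and the multipliers $\mu_i,\nu_i$ are functions of $x_i$ that occur nowhere else. Formula (3) plays no part in our proof.

## 3. On the solution of the bilevel problem

### 3.1. From the lower level to one inequality

We describe the response by the standard first-order condition for maximizing a concave function on an interval.

**Lemma 1.** *A point $y_i\in[0,m_i]$ solves (1) if and only if*

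$$
\big(x_i-g_i(y_i)\big)(y_i-z)\ge0\qquad\text{for all }z\in[0,m_i]. \tag{4}
$$

*Proof.* See Appendix A. ∎

### 3.2. On the convex equivalent

The marginal costs of prosumer $i$ fill the interval $g_i([0,m_i])=[b_i,\,a_im_i+b_i]$. This interval lies above $I$, lies below $I$, or meets $I$. Accordingly, $N$ is partitioned into the three sets of [1]:

$$
\begin{aligned}
\alpha&=\{i\in N\mid b_i>\bar\rho\},\\
\beta&=\{i\in N\mid a_im_i+b_i<\underline\rho\},\\
\theta&=\{i\in N\mid \underline\rho-a_im_i\le b_i\le\bar\rho\}.
\end{aligned}
$$

The convex problem of [1] is

$$
\begin{aligned}
\mathrm{CP:}\qquad \min_{(x_i,y_i)_{i\in\theta}}\quad &\sum_{i\in\theta}x_iy_i+\sum_{i\in\beta}\underline\rho\, m_i+p\Big(f-\sum_{i\in\theta}y_i-\sum_{i\in\beta}m_i\Big)\\
\text{subject to}\quad &x_i\in I,\quad x_i=g_i(y_i),\quad 0\le y_i\le m_i,\qquad\forall i\in\theta,\\
&\sum_{i\in\theta}y_i\le f-\sum_{i\in\beta}m_i .
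\end{aligned}\tag{5}
$$

In [1], the conditions $x_i=g_i(y_i)$ and $0\le y_i\le m_i$ appear in the equivalent form $y_i=(x_i-b_i)/a_i$ and $b_i\le x_i\le a_im_i+b_i$.

Substituting $x_i=g_i(y_i)$ turns the objective into a quadratic function $\psi$ of $y_\theta=(y_i)_{i\in\theta}$, with Hessian $\operatorname{diag}(2a_i)$. Thus CP minimizes a strictly convex function over a compact polyhedron, and it has exactly one minimizer whenever it is feasible. If $\theta$ is empty, $\psi$ is a constant and feasibility means $\sum_{i\in\beta}m_i\le f$.

The theorem of [1] is statement I below. Statement II is its converse.

**Theorem 2.** *BP is feasible if and only if CP is feasible. In that case, let $(x_i^*,y_i^*)_{i\in\theta}$ be the minimizer of CP, and extend it by*

$$
x_i^*\in I\ \text{arbitrary},\ \ y_i^*=0\quad(i\in\alpha),\qquad\quad
x_i^*=\underline\rho,\ \ y_i^*=m_i\quad(i\in\beta). \tag{6}
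$$

*I) The pair $(x^*,y^*)$ is a global minimizer of BP, and the two problems have the same optimal value.*

*II) Every global minimizer $(x,y)$ of BP satisfies $y=y^*$, and $x_i=x_i^*$ whenever $y_i^*>0$.*

*Proof.* For $x_i\in I$ and $y_i\in[0,m_i]$, the first factor in (4) is negative on $\alpha$ and positive on $\beta$. So (4) is equivalent to $y_i=0$ on $\alpha$ and to $y_i=m_i$ on $\beta$. It also holds whenever $x_i=g_i(y_i)$. Hence every feasible point of CP, extended as in (6), is feasible for BP with the same cost.

Conversely, let $(x,y)$ be feasible for BP. For $i\in\theta$, choose $z\in[0,m_i]$ with $g_i(z)\in I$. Multiplying (4) by $a_i$ gives

$$
\big(x_i-g_i(y_i)\big)\big(g_i(y_i)-g_i(z)\big)\ge0. \tag{7}
$$

Thus $g_i(y_i)$ lies between $x_i$ and $g_i(z)$, and therefore in $I$. Since also $\sum_{i\in\theta}y_i\le f-\sum_{i\in\beta}m_i$, the point $(g_i(y_i),y_i)_{i\in\theta}$ is feasible for CP. Next, by (4) with $z=0$ and by $x_i\ge\underline\rho$, every summand in

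$$
\phi(x,y)-\psi(y_\theta)=\sum_{i\in\theta}\big(x_i-g_i(y_i)\big)y_i+\sum_{i\in\beta}(x_i-\underline\rho)\,m_i \tag{8}
$$

is nonnegative. Consequently,

$$
\phi(x,y)\ \ge\ \psi(y_\theta)\ \ge\ \psi(y^*_\theta)\ =\ \phi(x^*,y^*),
$$

which proves I. If $(x,y)$ is optimal, both inequalities are equalities. Then $y=y^*$ by uniqueness in CP, and every summand in (8) vanishes, which proves II. ∎

**Remark 3.** If $y_i^*=0$, the price $x_i$ does not affect the cost, and (4) reduces to $x_i\le b_i$. Hence the minimizers of BP are exactly the pairs $(x,y^*)$ with $x_i=x_i^*$ when $y_i^*>0$, and $x_i\in I\cap(-\infty,b_i]$ when $y_i^*=0$. This freedom in pricing an inactive prosumer was observed in [2, Remark 6].

The next example shows that the condition $y_i^*>0$ in statement II is needed even for $i\in\theta$.

**Example 4.** Take $n=1$, $a_1=m_1=p=f=1$, $b_1=2$ and $I=[0,3]$. Then $\theta=\{1\}$ and $\psi(y_1)=y_1^2+y_1+1$ on $[0,1]$, so the minimizer of CP is $(2,0)$. In BP, every pair $(x_1,0)$ with $0\le x_1\le2$ is optimal. The theorem of [1] must therefore be read as producing an optimal solution, as [1, Lemma 5] does. Not every optimal price vector solves CP.

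## 4. One inequality vs. case analysis

The proof in [1] introduces KKT multipliers and solves the resulting complementarity problem to obtain (3). One lemma then handles $\alpha$ and $\beta$. A second lemma starts from an optimal solution and uses two arguments by contradiction. It raises the price when $\mu_i>0$ and lowers it when $\nu_i>0$, checking feasibility and cost each time.

The proof of [2, Theorem 4] defines the new price piecewise and compares payments in five cases, three for $b_i\ge0$ and two for $b_i<0$. The multi-period proof in [3] treats lower and upper bounds separately, and uses M-matrices and a theorem of the alternative. Neither result allows a price cap.

In Section 3, the set $\theta$ is never subdivided. One choice of $z$ in (4) gives both price bounds, and $z=0$ gives the cost comparison. The existence of an optimum of BP follows from the argument and is not needed beforehand.

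The quantities in the proof have precedents. The price $g_i(y_i)$ equals $x_i+\mu_i-\nu_i$, which is the price that [1, 2] reach case by case. The terms in the first sum of (8) equal $m_i\nu_i$. In that form they occur in the mixed-integer benchmark of [1], and similar rewritings of bilinear payments are standard; see, for example, [6]. Computing the cheapest incentive for each action and then optimizing over actions is the approach of Grossman and Hart [7].

**Remark 5.** Because the proof never solves (1), it also applies when the response has no closed form. Replace the cost in (1) by any function whose derivative $g_i$ is continuous and strictly increasing on $[0,m_i]$, with $z\,g_i(z)$ strictly convex. Define $\alpha,\beta,\theta$ by the position of $g_i([0,m_i])$ relative to $I$. Then (4) is still the first-order condition, and (7) holds because $g_i(y_i)-g_i(z)$ has the sign of $y_i-z$. In the variables $y_\theta$, CP is still a strictly convex problem on a compact polyhedron. Theorem 2 therefore holds with the same proof.

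## 5. Conclusions

We have derived the convex equivalent of the personalized pricing problem from the prosumers' first-order inequality. For a prosumer whose marginal costs meet the price interval, this inequality shows that the marginal cost of its response is an admissible price, and that offering this price does not increase the payment. These two facts give the theorem of [1], and their equality case gives the full set of optimal solutions.

## Appendix A. Proof of the lemma

*Proof of Lemma 1.* Expanding the quadratic $u_i$ about $y_i$ gives

$$
u_i(y_i)-u_i(z)=\big(x_i-g_i(y_i)\big)(y_i-z)+\tfrac12a_i(y_i-z)^2 .
$$

Hence (4) implies that $y_i$ is optimal. Conversely, if $y_i$ is optimal, the left-hand side is nonnegative for all $z\in[0,m_i]$. Replace $z$ by $y_i+t(z-y_i)$ with $0<t\le1$, divide by $t$, and let $t\to0$ to obtain (4). ∎
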